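\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Cost of Estimation and Perfect Sampling\\ for Locally Stable Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of an unnormalized density are needed to compute expectations for a locally stable point process, or to simulate it. Suppose that the Papangelou conditional intensity lies between known functions $\psi\ge0$ and $\phi$. Up to factors polynomial in $\int\phi$, the minimax cost is $e^{C}$, where $C$ is an explicit Chernoff information between Poisson processes. The lower bound holds for every algorithm. The upper bound is attained by an adaptive importance sampler in which the weight of a Poisson pattern is replaced by a tour of a birth--death chain. Perfect samples can be generated at the same cost. For smaller budgets we find the best possible accuracy for the normalizing constant. Homogeneous Poisson importance sampling, the Metropolis--Hastings algorithm and dominated coupling from the past all have strictly larger worst-case exponents, by a factor that is asymptotically at least four for weak interactions.
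\end{abstract}

\section{Introduction}

Most Gibbs models of spatial statistics are locally stable, and their densities are known only up to a constant (M{\o}ller and Waagepetersen 2003). Their intensities and other characteristics are therefore computed by Monte Carlo methods. The standard methods are the birth--death Metropolis--Hastings (MH) algorithm of Geyer and M{\o}ller (1994) and the dominated coupling from the past (CFTP) of Kendall and M{\o}ller (2000). Kang and Kim (2024) added an adaptive importance sampler (AIS), whose homogeneous Poisson proposals are tuned by cross-entropy. They proved that it is consistent and asymptotically normal. In their experiments it was much faster than MH and CFTP for weak interactions, and slower in the most strongly interacting case. This leaves open how efficient a method for locally stable processes can be, and which method attains the limit.

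In this paper we answer both questions in the minimax sense. Let the conditional intensity lie between $\psi$ and $\phi$ on a region $S$, and put $M=\int_S\phi$. Ordinary local stability is the case $\psi=0$. Up to factors polynomial in $M$, we show that $e^C$ density evaluations are necessary and sufficient, where
\begin{equation}\label{eq:intro}
C=\sup_{0<s<1}\int_S\ \min_{\rho\ge0}\ \max_{\psi(\xi)\le\lambda\le\phi(\xi)}
\bigl\{s\lambda+(1-s)\rho-\lambda^s\rho^{1-s}\bigr\}\,d\xi .
\end{equation}
The same exponent governs the estimation of the intensity, the estimation of the normalizing constant, approximate simulation and perfect simulation. For $\psi=0$ it is about $0.130M$, whereas AIS has an exponent of at least $M/e$, and MH and CFTP of at least $M$. The optimal method is a simple combination of Poisson importance sampling with a birth--death chain.

Earlier cost guarantees mostly concern special models at low activity. Polynomial-time samplers for repulsive pair potentials below a threshold were given by Michelen and Perkins (2022), Friedrich {\it et al.} (2022) and Anand {\it et al.} (2023); see also G\"obel {\it et al.} (2026). For perfect sampling over the whole class, the best guarantee we know of is the cost $\exp\int(\phi-\psi)$ of rejection from the dominating Poisson process. Chatterjee and Diaconis (2018) showed that the sample size of importance sampling is governed by the Kullback--Leibler divergence. Bridge sampling depends on the overlap of two densities instead, but it needs samples from both (Bennett 1976, Meng and Wong 1996). On finite sets, exponential and subexponential counting algorithms were developed by Goldberg {\it et al.} (2021), Clinch {\it et al.} (2026) and Liu and Yin (2026). We are not aware of earlier matching bounds for point processes.

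Several of our tools are known. Chains that restart from an importance density go back to Sahu and Zhigljavsky (2003) and Brockwell and Kadane (2005), and our tours are a discrete-time relative of the Restore process of Wang {\it et al.} (2021). Our main new ingredient is Theorem~\ref{thm:key}, which shows that no locally stable process can hide a mode from such tours for much longer than $e^C$ steps. Its proof adapts Herbst's argument (Ledoux 2001) to a cutoff function that moves with the temperature, and uses the logarithmic Sobolev inequality of Wu (2000). The perfect sampler builds on Murdoch and Green (1998), Wilson (2000) and Lee {\it et al.} (2014). The lower bound hides a random set in an oracle, a device used for submodular functions by Svitkina and Fleischer (2011).

Section~\ref{sec:setting} defines the class, the cost and the exponent. Section~\ref{sec:estimator} describes the estimator, and Section~\ref{sec:properties} analyses it. Section~\ref{sec:perfect} treats perfect sampling, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:comparison} compares the result with AIS, MH and CFTP, and Section~\ref{sec:conclusion} concludes.

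\section{The cost of Monte Carlo methods for locally stable point processes}\label{sec:setting}

\subsection{The class of processes}

Let $S\subset\mathbb R^d$ be a bounded Borel set, let $\cN$ be the family of its finite subsets, and let $n(x)$ be the number of points of $x\in\cN$. Densities are taken with respect to the measure $\Lambda$ given by
\[
\int H\,d\Lambda=\sum_{n\ge0}\frac1{n!}\int_{S^n}H(\{\xi_1,\dots,\xi_n\})\,d\xi_1\cdots d\xi_n .
\]
For $H\ge0$ it satisfies
\begin{equation}\label{eq:mecke}
\iint H(x\cup\xi)\,d\xi\,\Lambda(dx)=\int n(x)H(x)\,\Lambda(dx).
\end{equation}
The Poisson process with intensity function $\rho$ has density $p_\rho(x)=e^{-\int\rho}\prod_{\xi\in x}\rho(\xi)$.

Fix measurable functions $0\le\psi\le\phi$ with $\phi>0$ and $1\le M=\int_S\phi<\infty$. Let $\cL(\psi,\phi)$ be the class of measurable $h:\cN\to[0,\infty)$ with $h(\emptyset)=1$ and
\begin{equation}\label{eq:class}
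\psi(\xi)h(x)\le h(x\cup\xi)\le\phi(\xi)h(x),\qquad x\in\cN,\ \xi\in S\setminus x .
\end{equation}
We write
\[
Z=\int h\,d\Lambda,\qquad f=h/Z,\qquad \Phi(x)=\prod_{\xi\in x}\phi(\xi).
\]
Then $h\le\Phi$ and $1\le Z\le e^M$. The conditional intensity of $f$ is $h(x\cup\xi)/h(x)$. A Strauss process with activity $\beta$ belongs to $\cL(0,\beta)$, and an area-interaction process satisfies \eqref{eq:class} with positive constants on both sides.

A \emph{method} is a randomized algorithm that knows $S$, $\psi$ and $\phi$, and may evaluate $h$ at adaptively chosen patterns. Its \emph{cost} is the supremum over $h\in\cL(\psi,\phi)$ of the expected number of evaluations. A value of the conditional intensity takes two evaluations. The letter $c$, with or without a numerical subscript, denotes absolute positive constants.

\subsection{The exponent}

For $0<s<1$ put $\chi_s(\lambda,\rho)=s\lambda+(1-s)\rho-\lambda^s\rho^{1-s}\ge0$. Then
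\begin{equation}\label{eq:hellinger}
\int p_\lambda^s\,p_\rho^{1-s}\,d\Lambda=\exp\Bigl(-\int_S\chi_s(\lambda,\rho)\,d\xi\Bigr).
\end{equation}
The following quantities depend on $\xi$, which we suppress. Let $V$ be uniform on $[\psi,\phi]$, with $V=\phi$ if $\psi=\phi$. Define
\[
t_s=\frac1{E[V^{s-1}]}\quad(0<s\le1),\qquad \rho_s=t_s^{1/(1-s)}\quad(0<s<1).
\]
When $\psi<\phi$ we have $t_s=s(\phi-\psi)/(\phi^s-\psi^s)$. In all cases
\begin{equation}\label{eq:kappa}
\kappa_s:=t_s\phi^s-s\phi=t_s\psi^s-s\psi\ge0,\qquad t_s\phi^s\le\phi .
\end{equation}
Since $\rho_s$ is the power mean of $V$ of order $s-1$, it is positive, lies in $[\psi,\phi]$ and is nondecreasing in $s$.

By \eqref{eq:kappa}, $\chi_s(\psi,\rho_s)=\chi_s(\phi,\rho_s)=(1-s)\rho_s-\kappa_s$. The function $\chi_s(\lambda,\rho)$ is convex in $\lambda$, and it increases as $\rho$ moves away from $\lambda$. Hence this common value is the integrand of \eqref{eq:intro}. For $\Delta\ge0$ we set
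\begin{equation}\label{eq:C}
C_s=\int_S\bigl\{(1-s)\rho_s-\kappa_s\bigr\}\,d\xi,\qquad
C(\Delta)=\sup_{0<s<1}(C_s-s\Delta),\qquad C=C(0).
\end{equation}
The function $C(\Delta)$ is nonincreasing and $1$-Lipschitz, with values in $[0,M]$. For $\psi=0$ we have $C_s=(1-s)s^{1/(1-s)}M$. Concavity in $s$ gives $\chi_s\le2\chi_{1/2}$, and therefore
\begin{equation}\label{eq:Cbounds}
\tfrac18\int_S(\sqrt\phi-\sqrt\psi)^2=C_{1/2}\le C\le\tfrac14\int_S(\sqrt\phi-\sqrt\psi)^2 .
\end{equation}
In information theory, $C_s/(1-s)$ is known as the R\'enyi capacity of the Poisson channel with input between $\psi$ and $\phi$ (Wyner 1988, Nakibo\u{g}lu 2019).

\section{The proposed estimator}\label{sec:estimator}

\subsection{Tours started from Poisson patterns}

Put $J=\lceil M\rceil$ and $m=\lceil8M\rceil$. Choose intensities $\rho^{(1)},\dots,\rho^{(J)}$ such that every $s\in(0,1)$ has an index $j$ with $\rho_s\le\rho^{(j)}$ and $\int(\rho^{(j)}-\rho_s)\le1$. By monotonicity one may take $\rho^{(j)}=\sup\{\rho_s:\int\rho_s\le j\}$, an empty supremum being zero. If $\psi$ and $\phi$ are constants, one may simply take $\rho^{(j)}=j/|S|$. The importance density is the mixture
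\[
q=\frac12\,p_{2\phi}+\frac1{2J}\sum_{j=1}^Jp_{\rho^{(j)}} .
\]
We use three properties of it:
\begin{equation}\label{eq:q}
p_{\rho_s}\le2eJ\,q,\qquad \Phi\le2e^{2M}q,\qquad n(x)\Phi(x)\le2q(x)\ \text{ if }n(x)\ge m .
\end{equation}
The last holds because $n2^{-n}\le2^{-n/2}\le e^{-2M}$ for $n\ge m$.

Next we define a birth--death kernel $P$. A pattern with $h(x)=0$ or $n(x)>m$ does not move. Otherwise, at most one of the following moves is made.
\begin{itemize}
\item Each point of $x$ has probability $1/(4m)$ of being the one that is deleted.
\item If $n(x)<m$, then with probability $M/(4m)$ a point $\xi$ is drawn from $\phi/M$. It is added with probability $h(x\cup\xi)/\{\phi(\xi)h(x)\}$.
\end{itemize}
This kernel is reversible for $h$, and it stays put with probability at least $1/2$.

For a scale $0<w\le1$, define the survival probability
\[
\sigma(x)=\frac{wh(x)}{wh(x)+q(x)} .
\]
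Algorithm~\ref{alg:tour} generates a tour, using at most $1+\tau$ evaluations. If $P$ were replaced by the identity, the conditional mean of $\tau$ would be the usual importance weight $wh(X_0)/q(X_0)$.

\begin{algorithm}[h]
\caption{A tour at scale $w$}\label{alg:tour}
\begin{algorithmic}[1]
\State Generate $X_0$ from $q$
\For{$t=0,1,2,\dots$}
\State With probability $1-\sigma(X_t)$, set $\tau=t$ and return $X_0,\dots,X_{\tau-1}$
\State Generate $X_{t+1}$ from $P(X_t,\cdot)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $K$ be a statistic with $E_f[K^2]<\infty$, and let $\mu=E_f[K]$. From $N$ independent tours we form
\begin{equation}\label{eq:est}
\hat\mu=\frac{\sum_{i=1}^N\sum_{t<\tau_i}K(X^{(i)}_t)}{\sum_{i=1}^N\tau_i},\qquad
\hat Z=\frac1{Nw}\sum_{i=1}^N\tau_i ,
\end{equation}
with $\hat\mu=0$ if all the tours are empty.

\subsection{Adaptive choice of the scale}

The mean length of a tour will turn out to be $wZ$, and we want it to be of order one. Algorithm~\ref{alg:scale} doubles $w$ until the tours become long. Its input $\Delta$ is a tolerance for $\log Z$. For \eqref{eq:est} we run it with $\Delta=0$ and use the scale $w=\hat w/66$.

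\begin{algorithm}[h]
\caption{Adaptive choice of the scale}\label{alg:scale}
\begin{algorithmic}[1]
\Require $h$, $\Delta\ge0$
\State Set $N=\lceil c_2M^{13}e^{C(\Delta)}\rceil$
\For{$w=2^{-\lceil2M\rceil},\dots,\frac14,\frac12,1$}
\State Make $48J+1$ independent tests. A test runs $N$ tours at scale $w$. It stops and is positive as soon as their total length reaches $4N$, and is negative otherwise
\State If most of the tests are positive, return $\hat w=w$
\EndFor
\State Return $\hat w=1$
\end{algorithmic}
\end{algorithm}

\section{Properties of the proposed estimator}\label{sec:properties}

We first express the law of a tour through a self-adjoint operator. We then bound the Dirichlet form of that operator from below. This one bound yields both the correctness of Algorithm~\ref{alg:scale} and a uniform bound on the lengths of tours.

\subsection{The law of a tour}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2((wh+q)\Lambda)$, and put $Rg=\sigma Pg$. Since $\langle g_1,Rg_2\rangle=\int wh\,g_1Pg_2\,d\Lambda$, the operator $R$ is self-adjoint with $0\le R\le I$. Writing $D_\xi g(x)=g(x\cup\xi)-g(x)$, its Dirichlet form is
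\begin{equation}\label{eq:D}
\cD(g)=\langle g,(I-R)g\rangle
=\int g^2q\,d\Lambda+\frac1{4m}\int_{n(x)<m}\int_S(D_\xi g)^2\,wh(x\cup\xi)\,d\xi\,\Lambda(dx).
\end{equation}
It follows that $\cD(\min\{1,bg\})\le b^2\cD(g)$ for $g\ge0$ and $b>0$. Let
\[
v_t(x)=R^t1(x)=\Pr(\tau\ge t\mid X_0=x).
\]
By \eqref{eq:q},
\begin{equation}\label{eq:kill}
1-\sigma\ge e^{-2M}/3,
\end{equation}
so $v_t\to0$ uniformly.

\begin{theorem}\label{thm:tour}
For every $0<w\le1$ and $t\ge0$,
\begin{equation}\label{eq:law}
\Pr(\tau>t,\ X_t\in dx)=wh(x)\{v_t(x)-v_{t+1}(x)\}\,\Lambda(dx).
\end{equation}
Consequently $E[\sum_{t<\tau}K(X_t)]=wZ\mu$ and $E[\tau]=wZ$. Moreover, for every positive integer $N$,
\begin{equation}\label{eq:trunc}
E[\min\{\tau,N\}]=\int wh\,(1-v_N)\,d\Lambda,\qquad \cD(v_N)=\Pr(\tau\ge2N).
\end{equation}
\end{theorem}

\begin{proof}
We have $q=(1-\sigma)(wh+q)$ and $1-\sigma=(I-R)1$. For bounded $H$, self-adjointness gives
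\[
E[H(X_t);\tau>t]=\langle(I-R)1,R^t(\sigma H)\rangle=\langle v_t-v_{t+1},\sigma H\rangle .
\]
This is \eqref{eq:law}. Summation over $t$ gives the two expectations and the first identity of \eqref{eq:trunc}. Finally, $\cD(v_N)=\langle(I-R)1,R^{2N}1\rangle=\int qv_{2N}\,d\Lambda$.
\end{proof}

\subsection{A lower bound on the Dirichlet form}

Put $\kl(y,r)=y\log(y/r)-y+r$. Wu (2000, Theorem~1.1) proved the following inequality for a Poisson process $Y$ with intensity $r$ and a positive integrable functional $G$:
\[
E[G\log G]-E[G]\log E[G]\le E\int_S\kl\bigl(G(Y\cup\xi),G(Y)\bigr)\,r(\xi)\,d\xi .
\]
It extends to $G\ge0$, because $\kl(a+\epsilon,b+\epsilon)\le\kl(a,b)$. Let $k\ge0$ have mass $F=\int k\,d\Lambda\in(0,\infty)$, and suppose that $k(x)=0$ implies $k(x\cup\xi)=0$. For positive integrable $r$, the choice $G=k/p_r$ gives
\begin{equation}\label{eq:wu}
\int k\log\frac{k}{p_r}\,d\Lambda\le F\log F+\int_{k>0}k(x)\int_S\kl\Bigl(\frac{k(x\cup\xi)}{k(x)},r(\xi)\Bigr)d\xi\,\Lambda(dx).
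\end{equation}

The next theorem says that a set with substantial mass cannot be cut off from the Poisson patterns by a narrow bottleneck.

\begin{theorem}\label{thm:key}
Let $0<w\le1$, $\Delta\ge0$ and $L\ge2M$. For every measurable $g:\cN\to[0,1]$,
\[
\min\Bigl\{1,\ e^{-\Delta}\int_{g=1}wh\,d\Lambda\Bigr\}\le c_1L^9M^4e^{C(\Delta)}\,\cD(g)+c_1e^{2M-L}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a tempered family with a moving cutoff.}
For $1/L\le s\le1$ define
\[
\nu_s(x)=\{e^{-\Delta}wh(x)\}^s\,e^{-\int\kappa_s}\prod_{\xi\in x}t_s(\xi).
\]
Then $\nu_1=e^{-\Delta}wh$, and $\nu_s\le\Phi$ by \eqref{eq:kappa}. For $s<1$, Eq.~\eqref{eq:C} gives
\begin{equation}\label{eq:nu}
\nu_s=e^{C_s-s\Delta}(wh)^s\,p_{\rho_s}^{1-s}\le e^{C(\Delta)}(wh+p_{\rho_s}).
\end{equation}
With $A=2L^2$, put
\[
G_s(x)=\exp\{-A(s-g(x))_+\},\qquad k_s=G_s\nu_s,\qquad F(s)=\int k_s\,d\Lambda .
\]
The left-hand side of the theorem is at most $\min\{1,F(1)\}$.

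We check that $F$ may be differentiated under the integral. Let $b_s=t_s\phi^{s-1}\in[s,1]$. Then
\[
\nu_s=(e^{-\Delta}wh/\Phi)^s\,\Phi\,e^{-\int\phi(b_s-s)}\prod_{\xi\in x}b_s(\xi),
\qquad
|\partial_sb_s|\le\int_0^1u^{s-1}|\log u|\,du=s^{-2}.
\]
Thus $s\mapsto k_s(x)$ is Lipschitz on $[1/L,1]$, with a constant bounded by a multiple of the integrable function $(1+n(x))\Phi(x)$. So $F$ is Lipschitz, and $F'=\int\partial_sk_s\,d\Lambda$ for almost every $s$.

\emph{Step 2: the reference intensity.}
Primes denote derivatives in $s$. Define
\[
r_s=t_s\exp(-st_s'/t_s),\qquad d_s=r_s+s\kappa_s'-\kappa_s .
\]
For fixed $\lambda\ge0$, direct calculation gives
\[
\kl(t_s\lambda^s,r_s)=s\,\partial_s(t_s\lambda^s)-t_s\lambda^s+r_s .
\]
By \eqref{eq:kappa} this equals $d_s$ both at $\lambda=\psi$ and at $\lambda=\phi$. The function $\kl(\cdot,r_s)$ is strictly convex with its minimum at $r_s$. Hence $t_s\psi^s\le r_s\le t_s\phi^s\le\phi$; when $\psi=\phi$ one finds $r_s=\phi$ directly. It follows that $d_s\le\kl(0,r_s)=r_s$.

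Where $h(x)>0$, condition \eqref{eq:class} shows that $y=\nu_s(x\cup\xi)/\nu_s(x)$ lies in $[t_s\psi^s,t_s\phi^s]$. By convexity,
\begin{equation}\label{eq:y}
\kl(y,r_s)\le d_s\le r_s,\qquad 0\le y\log(er_s/y)\le r_s\le\phi,\qquad y\le\phi .
\end{equation}
Here we used $y\log(er_s/y)=r_s-\kl(y,r_s)$.

\emph{Step 3: a differential inequality.}
The cutoff was chosen so that
\[
s\,\partial_s\log G_s-\log G_s=-Ag\,I(s>g)\le0 .
\]
Therefore, where $h>0$,
\[
s\,\partial_s\log k_s\le\log k_s-\sum_{\xi\in x}\log r_s(\xi)-\int(s\kappa_s'-\kappa_s)
=\log\frac{k_s}{p_{r_s}}-\int d_s .
\]
Put $u=D_\xi\log G_s(x)$, so that $|u|\le A|D_\xi g|\le A$ and $k_s(x\cup\xi)=ye^uk_s(x)$. We multiply the last display by $k_s$, integrate, and apply \eqref{eq:wu} and \eqref{eq:y}. This gives
\begin{equation}\label{eq:diff0}
sF'\le F\log F+\iint k_s(x)\,\delta(x,\xi)\,d\xi\,\Lambda(dx),
\end{equation}
where
\[
\delta=\kl(ye^u,r_s)-\kl(y,r_s)=(1-e^u)\,y\log(er_s/y)+uye^u .
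\]
Let $\eta=1/(3ML)$, and note that $\log(1/\eta)\le A$. There are three cases.
\begin{itemize}
\item If $|u|\le\eta$, then $\delta\le3\eta\phi$ by \eqref{eq:y}.
\item If $u>\eta$, then $k_s(x)\delta\le uk_s(x\cup\xi)\le A\nu_s(x\cup\xi)$.
\item If $u<-\eta$, then $\delta\le y\log(er_s/y)\le y\log(1/\eta)+\eta r_s$, because $\kl(y,\eta r_s)\ge0$. Hence $k_s(x)\delta\le A\nu_s(x\cup\xi)+\eta\phi\,k_s(x)$.
\end{itemize}
In the last two cases $|D_\xi g|>\eta/A$. Thus \eqref{eq:diff0} implies
\begin{equation}\label{eq:diff}
sF'\le F\log F+\frac FL+\frac{A^3}{\eta^2}\,\cE_s,\qquad
\cE_s=\iint(D_\xi g)^2\,\nu_s(x\cup\xi)\,d\xi\,\Lambda(dx).
\end{equation}

\emph{Step 4: comparison with $\cD(g)$.}
We bound $\nu_s(x\cup\xi)$ by \eqref{eq:nu} when $n(x)<m$, and by $\Phi(x\cup\xi)$ otherwise. In the terms that do not contain $wh$, we use $(D_\xi g)^2\le g(x)^2+g(x\cup\xi)^2$ and \eqref{eq:mecke}. By \eqref{eq:D} and \eqref{eq:q}, for $s<1$,
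\[
\cE_s\le e^{C(\Delta)}\Bigl\{4m\cD(g)+(m+M)\int g^2p_{\rho_s}\,d\Lambda\Bigr\}
+\int_{n\ge m}(n+M)g^2\Phi\,d\Lambda
\le cM^2e^{C(\Delta)}\cD(g).
\]
Let $\tilde F=\min\{1,F\}$. We have $F\log F\le0$ when $F\le1$, and $A^3/\eta^2=72L^8M^2$. Since $s\ge1/L$, Eq.~\eqref{eq:diff} gives
\[
\tilde F'\le\tilde F+cL^9M^4e^{C(\Delta)}\cD(g)
\]
almost everywhere. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
\tilde F(1)\le eF(1/L)+cL^9M^4e^{C(\Delta)}\cD(g).
\end{equation}

\emph{Step 5: the initial value.}
Let $s=1/L\le1/2$. The weighted arithmetic--geometric mean inequality gives
\[
(wh)^sp_{\rho_s}^{1-s}=(e^{-L}wh)^s\,(e^{1/(1-s)}p_{\rho_s})^{1-s}\le e^{-L}wh+e^2p_{\rho_s}.
\]
Considering $g\le s/2$ and $g>s/2$ separately, we also have $G_s\le\min\{1,e^{-L}+4L^2g^2\}$. Using \eqref{eq:nu}, \eqref{eq:q}, $wZ\le e^M$ and $C(\Delta)\le M$, we obtain
\[
F(1/L)\le ce^{2M-L}+cL^2Me^{C(\Delta)}\cD(g).
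\]
Substitution in \eqref{eq:gronwall} completes the proof.
\end{proof}

For $g\equiv1$, Eq.~\eqref{eq:diff0} says that $F(s)^{1/s}$ is nonincreasing. If $\psi=0$ and $h/\Phi$ is an indicator, this is a Poisson form of the inequality of Bollob\'as and Thomason (1987) for decreasing families, which is a consequence of the Kruskal--Katona theorem.

\subsection{Accuracy of the adaptive scale}

\begin{theorem}\label{thm:scale}
If $c_2$ is large enough, then Algorithm~\ref{alg:scale} makes at most $cM^{15}e^{C(\Delta)}$ evaluations, and
\[
\Pr(1\le\hat wZ\le66e^\Delta)\ge1-e^{-4M}.
\]
\end{theorem}

\begin{proof}
A test makes at most $5N$ evaluations, which gives the cost. If $wZ\le1$, a test is positive with probability at most $1/4$, by Markov's inequality.

Suppose that $wZ\ge33e^\Delta$. We claim that $y=E[\min\{\tau,N\}]$ is at least $16$. Assume that $y<16$, and let $g=\min\{1,2v_N\}$. By \eqref{eq:trunc},
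\[
\int_{g=1}wh\,d\Lambda\ge wZ-2y\ge e^\Delta,\qquad \cD(g)\le4\Pr(\tau\ge2N)\le64/N .
\]
Apply Theorem~\ref{thm:key} with $L$ a large constant multiple of $M$. The left-hand side is $1$, and the right-hand side is at most $1/2$ when $c_2$ is large. This contradiction proves the claim.

The sum of $N$ independent copies of $\min\{\tau,N\}$ has mean $Ny$ and variance at most $N^2y$. So a test is negative with probability at most $y/(y-4)^2\le1/4$.

Call a majority wrong if it is positive when $wZ\le1$, or negative when $wZ\ge33e^\Delta$. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-6M}$. There are at most $2M+2\le e^{2M}$ scales. Suppose that no majority is wrong. Then $\hat wZ\ge1$, also in the default case $\hat w=1$. The first scale has $wZ<1$, so the scale $\hat w/2$ was tested and found negative. Hence $\hat wZ<66e^\Delta$.
\end{proof}

\subsection{Lengths of tours and asymptotic normality}

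Let $T=\lceil c_3M^{16}e^C\rceil$, where $c_3$ is a sufficiently large constant.

\begin{theorem}\label{thm:length}
If $wZ\le1$, then $v_T(x)\le1/2$ for every $x\in\cN$. Moreover, for every $H$ with $E_f[H^2]<\infty$,
\begin{equation}\label{eq:second}
E\Bigl[\Bigl(\sum_{t<\tau}H(X_t)\Bigr)^2\Bigr]\le4T\,wZ\,E_f[H^2].
\end{equation}
\end{theorem}

\begin{proof}
Let $L\ge2M$ be an integer and let $0\le v\le1$. Then
\[
v^2\le4^{-L}+\sum_{k=1}^L4^{1-k}I(v\ge2^{-k}).
\]
Apply Theorem~\ref{thm:key} with $\Delta=0$ to each function $\min\{1,2^kv\}$. The minimum with $1$ on the left can be dropped, since $wZ\le1$. Adding $\int v^2q\,d\Lambda\le\cD(v)$, we get
\[
\|v\|^2\le\Gamma\cD(v)+\epsilon_L,\qquad \Gamma=cL^{10}M^4e^C\ge1,\qquad \epsilon_L=ce^{2M-L}.
\]
This is a weak Poincar\'e inequality in the sense of R\"ockner and Wang (2001). Since $0\le R\le I$,
\[
\|v_{t+1}\|^2\le\|v_t\|^2-\cD(v_t)\le(1-\Gamma^{-1})\|v_t\|^2+\epsilon_L/\Gamma .
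\]
As $\|v_0\|^2\le2$, the choice $t_1=\lceil\Gamma L\rceil$ gives $\|v_{t_1}\|^2\le ce^{2M-L}$.

We now pass to a pointwise bound. If $h(x)=0$ or $n(x)>m$, then $\sigma(x)\le1/2$ by \eqref{eq:q}, and there is nothing to prove. Otherwise, run $P$ from $x$ for $t_0=4m^2$ steps, with a proposal point drawn in advance for each step. Some point of $x$ survives with probability at most $me^{-m}\le1/4$. If none survives, the final pattern consists of at most $m$ of the $t_0$ independent proposals. Summing over these subsets and using $R\le P$ on nonnegative functions, we obtain
\begin{align*}
v_{t_0+t_1}(x)\le P^{t_0}v_{t_1}(x)
&\le\frac14+\sum_{k\le m}\binom{t_0}{k}M^{-k}\int_{S^k}v_{t_1}\Phi\\
&\le\frac14+t_0^m\int v_{t_1}\Phi\,d\Lambda
\le\frac14+2e^{2M}t_0^m\|v_{t_1}\| .
\end{align*}
For $L=\lceil cM\log(2M)\rceil$ with $c$ large, this is at most $1/2$. Then $t_0+t_1\le T$ when $c_3$ is large, which proves the first assertion.

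The Markov property now gives $\sum_{t\ge1}v_t(x)\le2T-1$ for all $x$. By the Cauchy--Schwarz inequality, the square in \eqref{eq:second} is at most
\[
\sum_{t<\tau}H(X_t)^2\,\{t+1+(\tau-t-1)\}.
\]
Given $X_t$ and $\tau>t$, the mean of $\tau-t-1$ is at most $2T-1$. For the factor $t$ we use \eqref{eq:law} and $\sum_tt(v_t-v_{t+1})=\sum_{t\ge1}v_t\le2T-1$. The total expectation is therefore at most $4T\int whH^2\,d\Lambda$.
\end{proof}

Call a scale $w$ \emph{good} if $1/66\le wZ\le1$. By Theorem~\ref{thm:scale} with $\Delta=0$, the scale $\hat w/66$ is good with probability at least $1-e^{-4M}$.

\begin{theorem}\label{thm:est}
Let $w=\hat w/66$. Then $\hat\mu\to\mu$ and $\hat Z\to Z$ almost surely as $N\to\infty$. Given a good $w$, the variable $\sqrt N(\hat\mu-\mu)$ converges in distribution to a centred normal law with variance at most $264\,T\Var_f[K]$.

For $0<\epsilon<1$ and $N=\lceil c_4T\epsilon^{-2}\rceil$ with $c_4$ large, we have
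\[
|\hat\mu-\mu|\le\epsilon\sqrt{\Var_f[K]}\qquad\text{and}\qquad|\hat Z/Z-1|\le\epsilon
\]
with probability at least $9/10$. The total cost is at most $cM^{16}e^C\epsilon^{-2}$.
\end{theorem}

\begin{proof}
Given $w$, the tours are independent and identically distributed. Put $U_i=\sum_{t<\tau_i}\{K(X_t^{(i)})-\mu\}$. Theorem~\ref{thm:tour} gives $E[U_i]=0$ and $E[\tau_i]=wZ$, so consistency follows from the strong law. For good $w$, Eq.~\eqref{eq:second} gives
\[
\frac{E[U_i^2]}{(wZ)^2}\le264\,T\Var_f[K],\qquad \frac{E[\tau_i^2]}{(wZ)^2}\le264\,T .
\]
Since $\hat\mu-\mu=\sum U_i/\sum\tau_i$, the limit law follows from the central limit theorem and Slutsky's theorem. The finite-sample statement follows from Chebyshev's inequality for the two sums.

The $N$ tours use at most $N(1+E[wZ])$ evaluations on average, and $E[wZ]\le1+e^Me^{-4M}$. Theorem~\ref{thm:scale} bounds the remaining cost.
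\end{proof}

A tour at a good scale uses at most two evaluations on average. Thus the time--variance product, which is the efficiency criterion of Kang and Kim (2024), is at most $cM^{16}e^C\Var_f[K]$ when time is measured in evaluations.

\section{Perfect sampling}\label{sec:perfect}

Regenerative perfect samplers need a minorization constant that is known with certainty (Lee {\it et al.} 2014). Theorem~\ref{thm:length} supplies one only when $wZ\le1$, and we cannot verify this condition. We overcome the difficulty by making the choice of $w$ part of the transition. The probability with which Algorithm~\ref{alg:scale} selects a scale then serves as the minorization constant for that scale.

We use the Bernoulli factory of Huber (2016, Theorem~1). Given independent flips of a coin with unknown success probability $b\le1/3$, it produces an exact flip with success probability $2b$, using at most $57$ flips on average.

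\begin{theorem}\label{thm:perfect}
There is a method of cost at most $cM^{16}e^C$ whose output has exactly the density $f$, for every $h\in\cL(\psi,\phi)$.
\end{theorem}

\begin{proof}
\emph{The chain at a fixed scale.}
Writing independent tours one after another gives a Markov chain on $\{h>0\}$. From $x$ it draws $Y$ from $P(x,\cdot)$ and moves to $Y$ with probability $\sigma(Y)$. Otherwise it \emph{restarts} at the first pattern of a new nonempty tour, whose density is proportional to $\sigma q=(1-\sigma)wh$. If $x$ has density $f$, then so has $Y$. The mass $(1-\sigma)f$ that is removed is exactly restored by the restart. Hence $f$ is invariant.

Let $Q_w$ run this chain for $G$ steps, where $\Pr(G>k)=(1-\zeta)^k$ for $k\ge0$ and $\zeta=1/(4T)$. Let $r_w(x)$ be the probability that at least one restart occurs. Since $G$ is geometric, the endpoint given a restart has a law $\pi_w$ that does not depend on $x$.

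Let $a_w$ be the probability that $\hat w/66=w$, where Algorithm~\ref{alg:scale} is run with $\Delta=0$. We claim that
\begin{equation}\label{eq:minor}
r_w(x)\ge a_w/4\qquad\text{for all possible }w\text{ and all }x .
\end{equation}
If $w$ is good, Theorem~\ref{thm:length} gives $r_w(x)\ge\frac12\Pr(G\ge T)\ge3/8$. If $w$ is not good, then \eqref{eq:kill} and Theorem~\ref{thm:scale} give $r_w(x)\ge e^{-2M}/3\ge e^{-4M}\ge a_w$.

\emph{The sampler.}
One transition from $x$ runs Algorithm~\ref{alg:scale} afresh to obtain $w$, and then applies $Q_w$. If a restart occurred, the transition is \emph{marked} with probability $a_w/\{8r_w(x)\}$, using new randomness. The kernel $Q=\sum_wa_wQ_w$ preserves $f$. Its marked part is
\[
\sum_w\frac{a_w^2}8\,\pi_w=:\alpha\pi,
\]
where $\pi$ is a probability measure, and neither $\alpha$ nor $\pi$ depends on $x$. At most seven of the possible scales are good, and together they have probability at least $1/2$. Hence $\alpha\ge1/224$.

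Write $Q=\alpha\pi+(1-\alpha)Q'$. Iterating the invariance of $f$ gives
\[
f\Lambda=\sum_{k\ge0}\alpha(1-\alpha)^k\,\pi(Q')^k .
\]
Start from $\emptyset$, and return the pattern from which the second marked transition begins. Its law is the right-hand side above. The mean number of transitions is $2/\alpha\le448$.

\emph{The marking coin.}
Put $a=a_w/8$ and $r=r_w(x)$. An $a$-coin is flipped by running Algorithm~\ref{alg:scale} and tossing a $1/8$-coin. An $r$-coin is flipped by running $Q_w$ from $x$ until it ends or is about to restart. Both flips have mean cost $O(T)$.

Choose one of the two coins uniformly, flip it, and repeat until a success occurs. The success comes from the $a$-coin with probability $b=a/(a+r)$, and $b\le1/3$ by \eqref{eq:minor}. This $b$-coin takes at most $2/r$ flips on average. Now choose $i\ge1$ with probability $2^{-i}$, and report success if $i$ independent $2b$-coins all succeed. The success probability is $\sum_{i\ge1}b^i=a/r$, as required.

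By Wald's identity the marking coin has mean cost $O(T/r)$. It is needed only with probability $r$, so it contributes $O(T)$ to the mean cost of a transition.

\emph{The cost of $Q_w$.}
The $G$ moves use at most $4T$ evaluations on average. In addition, each new tour, empty or not, uses one. A new tour contains the endpoint with probability $p=E[1-(1-\zeta)^\tau]$, so at most $1/p$ tours are started on average. For good $w$, Eq.~\eqref{eq:second} gives
\[
p\ge\zeta E[\tau]-\zeta^2E[\tau^2]/2\ge\zeta wZ/2\ge c/T .
\]
For every possible $w$ we have $p\ge\zeta q(\emptyset)\sigma(\emptyset)\ge ce^{-2M}/T$, and the scales that are not good have total probability at most $e^{-4M}$. Thus a transition has mean cost $O(T)$, uniformly in $x$.
\end{proof}

\section{A lower bound for all methods}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\Delta\ge0$. Consider a method that performs one of the following tasks for every $h\in\cL(\psi,\phi)$.
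\begin{enumerate}
\item[(a)] It returns an interval of length $\Delta$ that contains $\log Z$ with probability at least $2/3$.
\item[(b)] It estimates $E_f[n(X)]$ within $\max\{1,C/4\}$ with probability at least $2/3$.
\item[(c)] It returns a pattern whose law is within total variation distance $1/3$ of $f\Lambda$.
\end{enumerate}
Its cost is at least $e^{C(\Delta)}/(100M)-1$ in case (a), and at least $e^C/(100M)-1$ in cases (b) and (c).
\end{theorem}

\begin{proof}
In cases (b) and (c) put $\Delta=0$. We may assume that $e^{C(\Delta)}>100M$, so that $C>4.6$.

\emph{A hidden mode.}
Choose $s$ with $C_s-s\Delta>C(\Delta)-1$. The integrand of $C_s$ is $\phi$ times a continuous function of $\psi/\phi\in[0,1]$. We can therefore round $\psi/\phi$ upwards to a function $a\le1$ with finitely many values, so that the quantity $C'_s$ belonging to $(a\phi,\phi)$ still satisfies
\[
C'_s-s\Delta\ge C(\Delta)-1 .
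\]
Partition $S$ into finitely many cells $B_i$, on each of which $a$ has a constant value $a_i$. Put $m_i=\int_{B_i}\phi$. On $B_i$, the intensity $\rho_s$ belonging to $(a\phi,\phi)$ has the form $\varrho_i\phi$, with $\varrho_i>0$ and $a_i\le\varrho_i\le1$. We denote this intensity by $\rho$.

Choose independent labels $\ell_i\in\{a_i,1\}$ with $E[\ell_i^s]=\varrho_i^s$. Then $E[\chi_s(\ell_i,\varrho_i)]=s(E[\ell_i]-\varrho_i)$. Since $\chi_s(a_i,\varrho_i)=\chi_s(1,\varrho_i)$, it follows that
\begin{equation}\label{eq:drift}
\sum_im_i(E[\ell_i]-\varrho_i)=C'_s/s .
\end{equation}
Define
\[
h_0(x)=\prod_{\xi\in x}\rho(\xi),\qquad
Y(x)=\prod_{i:\,x\cap B_i\ne\emptyset}\frac{\ell_i}{\varrho_i},\qquad
h_\ell=h_0\max\{1,\theta Y\},
\]
where $\theta=11Me^{\Delta-C'_s/s}$. We have $\theta^s\le30Me^{-C(\Delta)}<1$, so $h_\ell(\emptyset)=1$. Adding a point $\xi\in B_i$ multiplies $h_0Y$ by $\ell_i\phi(\xi)$ or by $\varrho_i\phi(\xi)$. Condition \eqref{eq:class} is preserved under maxima. Hence $h_0$ and $h_\ell$ belong to $\cL(\psi,\phi)$.

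The two functions differ only on $W=\{x:\theta Y(x)>1\}$. For every fixed pattern $x$ we have $E[Y(x)^s]=1$, and so
\begin{equation}\label{eq:hide}
\Pr(x\in W)\le\theta^s\le30Me^{-C(\Delta)} .
\end{equation}

\emph{The hidden mode dominates.}
Let $E_0$ denote expectation over a Poisson pattern with intensity $\rho$, with the labels held fixed, and put $n_0=\int\rho$. The cells are independent, so
\begin{align*}
\log E_0[Y]&=\sum_i\log\bigl\{1+(1-e^{-\varrho_im_i})(\ell_i/\varrho_i-1)\bigr\}
=\sum_i\{m_i(\ell_i-\varrho_i)+O(m_i^2)\},\\
\frac{E_0[(n-n_0)Y]}{E_0[Y]}&=\sum_i\{m_i(\ell_i-\varrho_i)+O(m_i^2)\}.
\end{align*}
The implied constants depend on $s$ and $a$, but not on the partition. As $\max m_i\to0$, both expressions tend to $C'_s/s$ in probability, by \eqref{eq:drift}. Fix a partition so fine that, with probability at least $0.99$,
\begin{equation}\label{eq:labels}
\Theta:=\theta E_0[Y]\ge10Me^\Delta,\qquad \frac{E_0[(n-n_0)Y]}{E_0[Y]}\ge C'_s-0.1 .
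\end{equation}

For such labels, the normalizing constants satisfy $Z_\ell/Z_0\ge\Theta>e^\Delta$. The set $W$ has probability at least $1-Z_0/Z_\ell\ge9/10$ under $h_\ell/Z_\ell$. Next write $\max\{1,\theta Y\}=\theta Y+(1-\theta Y)_+$ and use $E_0|n-n_0|\le\sqrt M$. When $\Delta=0$, the mean count under $h_\ell/Z_\ell$ exceeds $n_0$ by at least
\[
\frac{\Theta(C-1.1)-\sqrt M}{\Theta+1}\ge\frac{10C-12}{11}>\frac C2 .
\]
Thus, in cases (a) and (b), no answer is correct for both $h_0$ and $h_\ell$.

\emph{Counting evaluations.}
Run the method on $h_0$, with randomness independent of the labels. Let $\mathcal A$ be the event that $W$ contains an evaluated pattern or, in case (c), the output. Outside $\mathcal A$, the run on $h_\ell$ with the same randomness is identical.

Suppose that the labels satisfy \eqref{eq:labels}. In cases (a) and (b), the two runs must differ with probability at least $1/3$. In case (c), the run on $h_\ell$ must end in $W$ with probability at least $9/10-1/3>1/3$. Hence $\Pr(\mathcal A)\ge0.33$. On the other hand, if the cost is $N$, then \eqref{eq:hide} gives $\Pr(\mathcal A)\le30(N+1)Me^{-C(\Delta)}$. The theorem follows.
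\end{proof}

The upper and lower bounds combine into our main result.

\begin{corollary}\label{cor:main}
For each of the following tasks on $\cL(\psi,\phi)$, the least possible cost lies between $e^C/(300M)-1$ and $cM^{18}e^C$:
\begin{enumerate}
\item[(i)] estimating $E_f[n(X)]$ within $1$, with probability at least $2/3$;
\item[(ii)] estimating $Z$ within a factor $3/2$, with probability at least $2/3$;
\item[(iii)] sampling from $f$ within total variation distance $1/3$;
\item[(iv)] sampling from $f$ exactly.
\end{enumerate}
For every $\Delta\ge1$, the same bounds with $C(\Delta)$ in place of $C$ hold for enclosing $\log Z$ in an interval of length $\Delta$, with probability at least $2/3$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For (ii) we use case (a) with $\Delta=1$, together with $C(1)\ge C-1$.

By \eqref{eq:mecke} and \eqref{eq:class}, $E_f[n(X)^2]\le M^2+M$. So Theorem~\ref{thm:est} with $\epsilon=1/(3M)$ gives the upper bounds for (i) and (ii). Theorem~\ref{thm:perfect} gives those for (iii) and (iv).

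If $\Delta\ge\log66$, apply Theorem~\ref{thm:scale} with tolerance $\Delta-\log66$. If $1\le\Delta<\log66$, use (ii). Since $C(\cdot)$ is $1$-Lipschitz, only a constant factor is lost in either case.
\end{proof}

\section{Comparison with existing methods}\label{sec:comparison}

Let $\phi=\beta$ and $\psi=a\beta$ be constants, with $0\le a<1$, so that $M=\beta|S|$. Put $\varrho=e^{-1}a^{-a/(1-a)}$, with $0^0=1$. This number lies in $[a,1]$ and satisfies $\kl(a,\varrho)=\kl(1,\varrho)$. Define
\[
C_{\rm AIS}=M\kl(1,\varrho),\qquad C_{\rm MH}=M\sup_{0<s<1}\chi_s(1,a).
\]

\begin{theorem}\label{thm:compare}
Each of the following statements holds for some $h\in\cL(a\beta,\beta)$.
\begin{enumerate}
\item[(i)] There is an indicator $K$ with $E_f[K]\ge3/4$ that vanishes on all of $N$ homogeneous Poisson patterns with probability at least $1-Ne^{-C_{\rm AIS}+2\sqrt M}$. The intensities of the patterns may be chosen adaptively in any way.
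\item[(ii)] There is an indicator $K$ with $|E_f[K]-1/2|\le e^{-C_{\rm MH}}/2$ that is constant along $N$ steps of a stationary birth--death MH chain with probability at least $1-(N+1)Me^{-C_{\rm MH}}$.
\item[(iii)] Dominated CFTP with unit death rate, started at time $-t$, has coalesced by time $0$ with probability at most $2(1+8tM^2)e^{-C_{\rm MH}}$.
\end{enumerate}
Moreover, $C<C_{\rm AIS}$ and $2C\le C_{\rm MH}$.
\end{theorem}

\begin{proof}
For (i), take $f=p_\lambda$, where $\lambda$ has the values $a\beta$ and $\beta$ and has average $\varrho\beta$ over $S$. The product $Y(x)=\prod_{\xi\in x}\lambda(\xi)/(\varrho\beta)$ has mean one under every homogeneous Poisson process. Under $f$, the variable $\log Y$ has mean $C_{\rm AIS}$ and variance $\int\lambda\log^2\{\lambda/(\varrho\beta)\}$, which is at most $M$ because $1/e\le\varrho\le1$. Let $K$ be the indicator of $\log Y\ge C_{\rm AIS}-2\sqrt M$. The claim follows from the inequalities of Chebyshev and Markov.

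For (ii), take $f=(p_\beta+p_{a\beta})/2$. Let $P_1$ and $P_a$ be the Poisson distributions with means $M$ and $aM$. Let $k$ be the least integer with $P_1(k)>P_a(k)$, so that $1\le k\le M+1$. By \eqref{eq:hellinger},
\[
\sum_{j<k}P_1(j)+\sum_{j\ge k}P_a(j)=\sum_j\min\{P_1(j),P_a(j)\}\le e^{-C_{\rm MH}} .
\]
So $K=I(n\ge k)$ has the stated mean. Also
\[
{\Pr}_f(n=k)\le P_1(k)\le MP_1(k-1)\le Me^{-C_{\rm MH}} .
\]
The value of $K$ cannot change unless the chain visits the count $k$, which proves (ii).

For (iii), use the same $f$. Its conditional intensity is nondecreasing in $x$. The upper and lower processes are therefore copies of the birth--death process for $f$, started from $p_\beta$ and from $\emptyset$. The lower one is stochastically below a copy started from $p_{a\beta}$. In stationarity, $K$ changes at rate $2k\Pr_f(n=k)\le4M^2e^{-C_{\rm MH}}$. Both $p_\beta$ and $p_{a\beta}$ are at most $2f$. Hence the upper process ends with $K=0$ with probability at most $(1+8tM^2)e^{-C_{\rm MH}}$, and the same bound holds for the lower process ending with $K=1$. Coalescence requires one of these two events.

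Finally, $\chi_s(\lambda,\rho)\le(1-s)\kl(\lambda,\rho)$ by concavity in $s$. Taking $\rho=\varrho\beta$ and $\rho=0$ in \eqref{eq:intro} gives $C_s\le\min\{(1-s)C_{\rm AIS},sM\}$, so $C<C_{\rm AIS}$. Taking $s=1/2$ in the definition of $C_{\rm MH}$ and using \eqref{eq:Cbounds} gives $2C\le C_{\rm MH}$.
\end{proof}

Table~\ref{tab:exp} gives numerical values of these expressions. Its last column follows from the expansion $\chi_s(\lambda,\rho)\sim s(1-s)(\lambda-\rho)^2/2$ near $\lambda=\rho=1$. For weak interactions, the optimal cost is about the fourth root of the lower bound for each of the three existing methods.

\begin{table}[h]
\centering
\caption{Worst-case exponents on $\cL(a\beta,\beta)$, divided by $M=\beta|S|$}\label{tab:exp}
\begin{tabular}{l|cccc}
\hline
 & $a=0$ & $a=0.2$ & $a=0.5$ & $a\to1$\\
\hline
MH and CFTP (lower bound) & 1 & 0.155 & 0.0430 & $(1-a)^2/8$\\
AIS (lower bound) & 0.368 & 0.148 & 0.0426 & $(1-a)^2/8$\\
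Proposed method (optimal) & 0.130 & 0.0382 & 0.0107 & $(1-a)^2/32$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For point processes whose conditional intensity lies between two given functions, we found the minimax cost of estimation and simulation up to polynomial factors. Its exponent is a Chernoff information, which is strictly smaller than the Kullback--Leibler divergence that limits cross-entropy importance sampling. Poisson proposals attain it once their weights are replaced by birth--death tours. Perfect simulation has the same exponent as approximate simulation.

These are worst-case results. Particular models, such as Strauss processes at low activity, can be simulated much faster, and we make no claim that they are hard. We have not optimized the polynomial factors, and we have not shown that the product $e^C\epsilon^{-2}$ is necessary for small $\epsilon$. Further work could bound the lengths of the tours for individual models and test the method numerically.

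\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anand, K., G\"obel, A., Pappik, M., Perkins, W. (2023). Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450.

Bennett, C.H. (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.} 22, 245--268.

Bollob\'as, B., Thomason, A. (1987). Threshold functions. \emph{Combinatorica} 7, 35--38.

Brockwell, A.E., Kadane, J.B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. \emph{J. Comput. Graph. Statist.} 14, 436--458.

Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.

Clinch, K., Gaspers, S., Mackenzie, S., Wang, Q. (2026). Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393.

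Friedrich, T., G\"obel, A., Katzmann, M., Krejca, M., Pappik, M. (2022). Using random graphs to sample repulsive Gibbs point processes with arbitrary-range potentials. arXiv:2204.01793.

Geyer, C.J., M{\o}ller, J. (1994). Simulation procedures and likelihood inference for spatial point processes. \emph{Scand. J. Statist.} 21, 359--373.

G\"obel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W., Schiller, L. (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

Goldberg, L.A., Lapinskas, J., Richerby, D. (2021). Faster exponential-time algorithms for approximately counting independent sets. arXiv:2005.05070.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25, 577--591.

Kang, H.-G., Kim, S. (2024). An adaptive importance sampling for locally stable point processes. arXiv:2408.07372.

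Kendall, W.S., M{\o}ller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. \emph{Adv. Appl. Probab.} 32, 844--865.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Lee, A., Doucet, A., {\L}atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

Liu, J., Yin, Y. (2026). Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

Meng, X.-L., Wong, W.H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. \emph{Statist. Sinica} 6, 831--860.

Michelen, M., Perkins, W. (2022). Strong spatial mixing for repulsive point processes. arXiv:2202.08753.

M{\o}ller, J., Waagepetersen, R.P. (2003). \emph{Statistical Inference and Simulation for Spatial Point Processes}. Chapman and Hall/CRC.

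Murdoch, D.J., Green, P.J. (1998). Exact sampling from a continuous state space. \emph{Scand. J. Statist.} 25, 483--502.

Nakibo\u{g}lu, B. (2019). The R\'enyi capacity and center. \emph{IEEE Trans. Inform. Theory} 65, 841--860.

R\"ockner, M., Wang, F.-Y. (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 564--603.

Sahu, S.K., Zhigljavsky, A.A. (2003). Self-regenerative Markov chain Monte Carlo with adaptation. \emph{Bernoulli} 9, 395--422.

Svitkina, Z., Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.} 40, 1715--1737.

Wang, A.Q., Pollock, M., Roberts, G.O., Steinsaltz, D. (2021). Regeneration-enriched Markov processes with application to Monte Carlo. \emph{Ann. Appl. Probab.} 31, 703--735.

Wilson, D.B. (2000). How to couple from the past using a read-once source of randomness. \emph{Random Structures Algorithms} 16, 85--113.

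Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118, 427--438.

Wyner, A.D. (1988). Capacity and error exponent for the direct detection photon channel, I--II. \emph{IEEE Trans. Inform. Theory} 34, 1449--1471.

\endgroup
\end{document}
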